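# The limits of invariant tuning for fitted value shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted value shrinkage is invariant to invertible linear transformations of the design matrix, but the plug-in rules proposed for tuning it when $p\ge n$ are not. We determine how much invariance can be kept. Every closed group of linear transformations of the predictors that contains all changes of units defines a directed acyclic graph. Let $d_j$ be its in-degrees, $m_j=\max(n-d_j,1)$, $m=\min_j m_j$ and $V=\sum_j m_j^{-2}$. For independent standard Gaussian predictors, Gaussian errors and $p\ge n$, the minimax mean squared error of invariant estimators of the optimal tuning parameter has order $\min(1,V+1/m)$. An invariant estimator of the mean vector, of any form, can have uniformly vanishing normalized regret against optimally tuned shrinkage if and only if $V\to0$. If $V\to0$ and $mV\to\infty$, the minimax error and the minimax regret are both asymptotic to $2V$. A sum of increments of adjusted $R^2$ attains these bounds. The same results hold among all estimators when the Gaussian predictors have an unknown covariance that follows any known directed acyclic graph. No sparsity is assumed.

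## 1 Introduction

We consider the linear regression model
$$Y=X\beta+\varepsilon. \tag{1}$$
The $n\times p$ matrix $X=(1_n,X_1,\dots,X_q)$ holds an intercept and $q=p-1$ predictors, and the errors are iid with mean zero and variance $\sigma^2>0$. The target is $\mu=X\beta$. Let $P_X$ and $P_1$ be the orthogonal projections onto the column spaces of $X$ and $1_n$. Ham and Rothman (2023) proposed the estimator
$$\hat\mu^{(\gamma)}=\gamma P_XY+(1-\gamma)P_1Y,\qquad \gamma\in[0,1],$$
which is unchanged when $X$ is multiplied on the right by an invertible matrix. With $\delta^2=\|\mu-P_1\mu\|^2$, their Proposition 1 gives
$$\mathbb E\big(\|\hat\mu^{(\gamma)}-\mu\|^2\mid X\big)=\sigma^2+\gamma^2\sigma^2\{{\rm rank}(X)-1\}+(1-\gamma)^2\delta^2. \tag{2}$$
The minimizer is
$$\gamma_{\rm opt}=\frac{\delta^2}{\delta^2+\sigma^2\{{\rm rank}(X)-1\}}.$$

When ${\rm rank}(X)<n$, they estimate $\gamma_{\rm opt}$ invariantly from the $F$ statistic. When ${\rm rank}(X)=n$, they give up invariance and estimate $\sigma^2$ by ridge regression. In that case they prove consistency when $\gamma_{\rm opt}\to0$ or $\gamma_{\rm opt}\to1$, with a ridge penalty that depends on which limit holds.

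We ask how far this can be improved. The distribution of the predictors has to play a part, because $\sigma^2$ cannot in general be estimated consistently from a fixed high-dimensional design (Azriel, 2019). Full invariance also has to be relaxed, because any two designs of rank $n$ are related by an invertible transformation. However, the transformations that motivate invariance, such as changes of units or of reference levels, belong to much smaller groups.

We answer the question for every closed group that contains all changes of units, when $p\ge n$, the predictors are independent standard Gaussian and the errors are Gaussian. Order the predictors compatibly with the group, and let $d_j$ be the number of earlier predictors that the group can add to the $j$th. Then uniformly consistent invariant tuning is possible if and only if
$$V=\sum_{j=1}^q\frac1{\max(n-d_j,1)^2}\longrightarrow0 .$$
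For example, invariance to all transformations within blocks of $\ell<n$ predictors is compatible with consistent tuning exactly when $p=o\{n(n-\ell)\}$. If this holds and $p/n\to\infty$, the minimax mean squared error is asymptotic to $2p/\{n(n-\ell)\}$.

The obstruction is not confined to tuning rules. If $V\not\to0$, no invariant estimator of $\mu$ can uniformly match the normalized risk of $\hat\mu^{(\gamma_{\rm opt})}$. The proofs also give the minimax rate for estimating explained variance when the predictors follow a Gaussian model on a known directed acyclic graph.

## 2 A tuning rule with invariance in high dimensions

### 2.1 Method description

A *recoding group* is a closed subgroup $G$ of $GL_q(\mathbb R)$ that contains all positive diagonal matrices. A statistic is *$G$-invariant* if it is unchanged when $X$ is replaced by
$$X_\bullet=X\begin{pmatrix}1&a'\\0&T\end{pmatrix},\qquad a\in\mathbb R^q,\quad T\in G. \tag{3}$$

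Write $i\preceq j$ if $i=j$, or if $G$ contains every transformation that adds a multiple of $X_i$ to $X_j$. This relation is transitive (see Section A.1). Number the predictors so that $i<j$ whenever $i\preceq j$ and $j\not\preceq i$. The graph $H_G$ is the directed acyclic graph with parent sets
$${\rm pa}(j)=\{i<j:i\preceq j\}.$$

Our rule is defined for any directed acyclic graph $H$ on $\{1,\dots,q\}$, numbered so that parents precede their children. Put
$$d_j=|{\rm pa}(j)|,\qquad m_j=\max(n-d_j,1),\qquad m=\min_jm_j,\qquad V=\sum_{j=1}^qm_j^{-2}.$$
For a set $S$ of predictors, let $s^2(S)$ be the residual mean square from the least-squares regression of $Y$ on $1_n$ and $(X_i)_{i\in S}$. Its divisor is $n$ minus the rank of this design. When $m\ge3$, define
$$\Delta=\sum_{j=1}^q\Big\{s^2\big({\rm pa}(j)\big)-s^2\big({\rm pa}(j)\cup\{j\}\big)\Big\},\qquad \hat\sigma^2=s^2(\emptyset)-\Delta,\qquad \hat\gamma=\left[\frac{\Delta}{s^2(\emptyset)}\right]_0^1. \tag{4}$$
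Here $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$, and we set $\hat\gamma=0$ if $s^2(\emptyset)=0$. Before truncation, $\hat\gamma$ is the sum of the gains in adjusted $R^2$ from adding each predictor to its parents.

**Proposition 1.** *Let $G$ be a recoding group and let $H=H_G$ have $m\ge3$. Then $\hat\sigma^2$, $\hat\gamma$ and $\hat\mu^{(\hat\gamma)}$ are $G$-invariant, for every $X$ and $Y$.*

Section A.1 of the Supplementary material gives the proof. Consider a model with factors in which each interaction is accompanied by its lower-order terms. A change of contrasts replaces the columns of each term by an invertible combination of themselves, plus combinations of lower-order columns and the intercept. All transformations of this block-triangular form make up a recoding group. So, when $m\ge3$, the corresponding rule is exactly invariant to the coding of the factors.

### 2.2 Related work

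For a random design of rank $n$, $\gamma_{\rm opt}$ is close to the proportion of explained variance. When the Gaussian predictor covariance is known and $p\ge n$, Dicker (2014) estimated this proportion with squared error of order $p/n^2$, and Verzelen and Gassiat (2018) proved this order optimal for $p\le n^2$. Both papers allow an estimated covariance or precision matrix if it is sufficiently accurate in operator norm.

Verzelen and Gassiat (2018) also showed that consistency fails for an unrestricted covariance when $p$ is polynomially larger than $n$. Kong and Valiant (2018) obtained upper and lower bounds under spectral restrictions. Chen, Liu and Mukherjee (2024) treated an unknown covariance when the sample covariance is invertible. Our results allow arbitrary condition numbers and in-degrees close to $n$. We know of no earlier determination of the minimax rate for a general graph or recoding group.

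Sums of adjusted $R^2$ statistics over blocks of predictors are used to estimate heritability (Shi, Kichaev and Pasaniuc, 2016; Hou et al., 2019). The block case of (4) is essentially the estimator of Hou et al., so Proposition 4 below supplies an optimality theorem for it.

The structure of matrix groups that contain the diagonal matrices is due to Borevich (1976). The connection between such groups and Gaussian graphical models is developed by Andersson and Perlman (1993) and Améndola et al. (2021). Our lower bounds use three familiar devices: a diffuse prior on nuisance coefficients, as in the Hunt–Stein argument; a prior with many weak regression coefficients, as in Ingster, Tsybakov and Verzelen (2010); and the splitting of Gaussian noise into independent parts.

## 3 Theoretical properties of the rule

From now on $p\ge n$, and expectations are over both $X$ and $\varepsilon$. Let $v={\rm var}(Y_1)$, and let $\eta=1-\sigma^2/v$ be the proportion of explained variance. We define the regret of an estimator $\tilde\mu$ by
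$${\rm Reg}(\tilde\mu)=\frac{\mathbb E\|\tilde\mu-\mu\|^2-\mathbb E\|\hat\mu^{(\gamma_{\rm opt})}-\mu\|^2}{nv}.$$

### 3.1 Gaussian predictors

Let $\mathcal P_H$ be the set of distributions that satisfy (1) and
$$X_j=\nu_j1_n+X_{{\rm pa}(j)}b_j+\omega_jZ_j\quad(j=1,\dots,q),\qquad \varepsilon=\sigma Z_{q+1}, \tag{5}$$
where $Z_1,\dots,Z_{q+1}$ are independent $N(0,I_n)$ vectors. The parameters $\beta$, $\nu_j$, $b_j\in\mathbb R^{d_j}$, $\omega_j>0$ and $\sigma>0$ are unknown and otherwise unrestricted. In this model ${\rm rank}(X)=n$ almost surely. The autoregressive predictors in the high-dimensional simulations of Ham and Rothman (2023) satisfy (5) with ${\rm pa}(j)=\{j-1\}$ for $j\ge2$.

**Proposition 2.** *Let $m\ge3$ and $V_+=\sum_j\{(m_j-1)(m_j-2)\}^{-1}$. Under every distribution in $\mathcal P_H$, we have $\mathbb E\hat\sigma^2=\sigma^2$ and*
$$\max\Big\{\mathbb E(\hat\gamma-\gamma_{\rm opt})^2,\ \mathbb E(\hat\gamma-\eta)^2,\ {\rm Reg}\big(\hat\mu^{(\hat\gamma)}\big)\Big\}\le\left(\sqrt{2V_+}+\frac{11}{\sqrt{m-1}}\right)^2 .$$

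We prove this in Section A.2. The bound is uniform over all signal strengths, and the rule needs no preliminary penalty parameter.

### 3.2 Independent blocks with arbitrary distributions

For a block-diagonal group, the upper bound on the tuning error does not need Gaussian data.

**Proposition 3.** *Partition the predictors into blocks of size at most $n-2$, and let the parents of each predictor be the earlier predictors in its block. Suppose that the rows of $X$ are iid, that the blocks and $\varepsilon$ are mutually independent, and that $\mathbb E(Y_1-\mathbb EY_1)^4\le\kappa v^2<\infty$. Then $\mathbb E\hat\sigma^2=\sigma^2$ and, for a universal constant $C_*$,*
$$\mathbb E\big\{(\hat\gamma-\gamma_{\rm opt})^2\,1({\rm rank}(X)=n)\big\}\le C_*\kappa V .$$

The proof is given in Section A.3. A block may encode several dependent factors and their interactions, with unknown level probabilities.

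## 4 Lower bounds for the selection of $\gamma$

### 4.1 Unknown predictor covariance

Define
$$R_{\rm tune}=\inf_{\tilde\gamma}\sup_{\mathcal P_H}\mathbb E(\tilde\gamma-\gamma_{\rm opt})^2,\qquad R_{\rm fit}=\inf_{\tilde\mu}\sup_{\mathcal P_H}{\rm Reg}(\tilde\mu). \tag{6}$$
The infima run over all measurable functions of $(X,Y)$. In particular, $\tilde\mu$ need not be a shrinkage estimator.

**Proposition 4.** *Let $H$ be any directed acyclic graph and let $p\ge n$. In (b) and (c), $p$ and $H$ may vary with $n$ as $n\to\infty$.*

*(a) There are universal positive constants $c_*$, $C_*$ and $n_0$ such that, for $n\ge n_0$,*
$$c_*\min(1,V+1/m)\le R_{\rm tune}\le C_*\min(1,V+1/m).$$

*(b) $R_{\rm fit}\to0$ if and only if $V\to0$.*

*(c) If $V\to0$ and $mV\to\infty$, then*
$$R_{\rm tune}=\{2+o(1)\}V,\qquad R_{\rm fit}=\{2+o(1)\}V.$$

*The statements about $R_{\rm tune}$ remain true when $\gamma_{\rm opt}$ is replaced by $\eta$.*

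Section A.4 contains the proof. Since $V\ge m^{-2}$, part (a) shows that $R_{\rm tune}\to0$ exactly when $V\to0$. Under the conditions of (c), Proposition 2 shows that fitted value shrinkage tuned by (4) has asymptotically minimax regret, including the constant.

### 4.2 Invariant procedures

An invariant procedure pays the same price even when the predictor distribution is known.

**Proposition 5.** *Let $G$ be a recoding group and let $p\ge n$. In (6), restrict the infima to $G$-invariant statistics. Take the suprema over $\beta$ and $\sigma$ only, with iid $N(0,1)$ predictor entries and Gaussian errors independent of them. Then all conclusions of Proposition 4 hold, with $V$ and $m$ computed from $H_G$.*

This is proved in Section A.5.

### 4.3 Examples

*Blocks.* Let $G$ allow all invertible transformations within blocks of size $\ell<n$. Then $m=n-\ell+1$ and
$$\frac{q}{(n+1)(n-\ell+1)}\le V\le\frac{q}{n(n-\ell)}.$$
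Hence $R_{\rm tune}$ has order $\min[1,p/\{n(n-\ell)\}]$. If this tends to zero and $p/n\to\infty$, both minimax quantities are asymptotic to $2p/\{n(n-\ell)\}$. Thus, for $n\ll p\ll n^2$, invariance within blocks of $n/2$ predictors asymptotically doubles the risk relative to invariance to units alone.

*Shared controls.* Let the first $d<n$ predictors be transformed freely among themselves and added to any other predictor. The other predictors may also be rescaled. Then $d_j=\min(j-1,d)$, and $V\asymp p/(n-d)^2$ when $p\ge2n$. For $p=2n$, consistency requires $(n-d)/\sqrt n\to\infty$, whereas blocks require only $n-\ell\to\infty$. So the size of the largest regression in (4) does not decide consistency. The same in-degrees arise in Proposition 4 when the precision matrix has bandwidth $d$.

**Remark 1.** Suppose that a recoding group contains one matrix with no zero entries, such as a generic rotation. Then $H_G$ is complete (see Section A.1), so $V\ge1/4$ when $p\ge n$. Invariance to that one matrix and to changes of units already rules out uniformly consistent tuning.

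## 5 Discussion

In the Gaussian models studied here, the single number $V$ decides whether optimally tuned fitted value shrinkage can be matched with a prescribed invariance. When it can, least-squares fits of submodels are enough.

Our lower bounds use Gaussian predictors, so they apply to any larger class of designs, but not to a class containing only discrete designs. The proof of Proposition 4 uses large coefficients $b_j$, and bounds on the condition number could change its conclusion. That issue does not arise in Proposition 5, where the covariance is the identity. When $V\to0$ and $mV$ stays bounded, we have not found the exact constant for $R_{\rm tune}$ or the order of $R_{\rm fit}$. Groups that do not contain all changes of units also remain to be studied.

# Supplementary material

## A Technical details

We write $N=n-1$ and $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. The Frobenius norm is $\|\cdot\|_F$, and ${\rm KL}$ is the Kullback–Leibler divergence. By rescaling $Y$, we take $v=1$.

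### A.1 Proof of Proposition 1

Let $\mathfrak g$ be the Lie algebra of $G$, and let $E_{ij}$ be the matrix units. By definition, $i\preceq j$ exactly when $E_{ij}\in\mathfrak g$. The relation is transitive because $[E_{ij},E_{jk}]=E_{ik}$ for $i\ne k$.

Choose a diagonal matrix $D$ for which the differences $D_{ii}-D_{jj}$, $i\ne j$, are nonzero and distinct. The eigenspaces of the map $A\mapsto[D,A]$ are the space of diagonal matrices and the lines spanned by the off-diagonal $E_{ij}$. This map preserves $\mathfrak g$, so
$$\mathfrak g={\rm span}\{E_{ij}:i\preceq j\}.$$

Call $S$ *hierarchical* if $j\in S$ and $i\preceq j$ imply $i\in S$. The subspaces of $\mathbb R^q$ preserved by $\mathfrak g$ are exactly the coordinate subspaces $\mathbb R^S$ with $S$ hierarchical. For $T\in G$ we have $T\mathfrak gT^{-1}=\mathfrak g$. Hence $T\mathbb R^S=\mathbb R^{T(S)}$, where $S\mapsto T(S)$ is a permutation of the hierarchical sets that preserves inclusion in both directions. Under (3), $s^2(S)$ becomes $s^2(T(S))$.

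Group the predictors into classes $C$, with $i$ and $j$ in the same class when $i\preceq j\preceq i$. Let $\bar C$ be the smallest hierarchical set containing $C$. The sum in (4) telescopes within each class, giving
$$\Delta=\sum_C\{s^2(\bar C\setminus C)-s^2(\bar C)\}.$$

The pairs $(\bar C\setminus C,\bar C)$ are exactly the pairs $(S_0,S)$ of hierarchical sets in which $S_0\subsetneq S$ contains every proper hierarchical subset of $S$. Indeed, a proper hierarchical subset of $\bar C$ cannot meet $C$. Conversely, given such a pair, the smallest hierarchical set containing any $j\in S\setminus S_0$ must be $S$.

This description uses only inclusion, so $T$ permutes these pairs. Therefore $\Delta$ is invariant. So are $s^2(\emptyset)$ and $P_X$, which proves the proposition. $\square$

For Remark 1, suppose that $T\in G$ has no zero entries and that $S$ is nonempty and hierarchical. Then $\mathbb R^{T(S)}$ contains a column of $T$, so it equals $\mathbb R^q$. Thus $|S|=q$, and there is only one class.

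### A.2 Proof of Proposition 2

**Lemma 1.** *If $v=1$ and ${\rm rank}(X)=n$, then $|\gamma_{\rm opt}-\eta|\le|\delta^2/N-\eta|$. If also $m\ge3$, then $|\hat\gamma-\eta|\le|\Delta-\eta|+|s^2(\emptyset)-1|$.*

*Proof.* With $x=\delta^2/N$, we have $\gamma_{\rm opt}-\eta=(1-\eta)(x-\eta)/(x+1-\eta)$, which gives the first claim.

Write $s^2=s^2(\emptyset)$. The second claim is trivial if $s^2=0$. Otherwise, the smaller of $[\Delta/s^2]_0^1$ and $[\Delta]_0^1$ is at least $\min(s^2,s^{-2})$ times the larger. They therefore differ by at most $|s^2-1|$. Finally, $|[\Delta]_0^1-\eta|\le|\Delta-\eta|$. $\square$

We now prove the proposition. Multiply all vectors by an $N\times n$ matrix whose rows are orthonormal and orthogonal to $1_n$, and keep the same notation. This removes the intercepts, and
$$Y=\sum_{k=1}^{q+1}\theta_kZ_k,\qquad \sum_{k=1}^{q}\theta_k^2=\eta,\qquad\theta_{q+1}^2=1-\eta,$$
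where the $\theta_k$ are constants and the $Z_k$ are independent $N(0,I_N)$. Let $\mathbb E_k$ denote expectation given $Z_1,\dots,Z_{k-1}$.

Let $Q_j$ project onto the orthogonal complement of the columns of $X_{{\rm pa}(j)}$. Its rank is $r_j=m_j-1\ge r:=m-1$. By (5), $Q_jX_j=\omega_jQ_jZ_j$. With $u_j=Q_jZ_j/\|Q_jZ_j\|$, the $j$th term of $\Delta$ is $Y'A_jY$, where
$$A_j=\frac{Q_j}{r_j}-\frac{Q_j-u_ju_j'}{r_j-1}=\frac{u_ju_j'-Q_j/r_j}{r_j-1}.$$
Put $c_j=\{r_j(r_j-1)\}^{-1}$, so that $\sum_jc_j=V_+$. Direct calculation gives
$${\rm tr}A_j=0,\qquad \|A_j\|_F^2=c_j,\qquad A_jZ_j=Q_jZ_j/r_j.$$
Given the past, $u_j$ is uniform on the unit sphere of the range of $Q_j$. Hence, for any vector $y$ determined by the past,
$$\mathbb E_jA_j=0,\qquad \mathbb E_jA_j^2=\frac{c_jQ_j}{r_j},\qquad \mathbb E_j(y'A_jy)^2=\frac{2c_j\|Q_jy\|^4}{r_j(r_j+2)}.$$

Let $B_k=\sum_{l<k}\theta_lZ_l$. The rows of $(B_j,X_{{\rm pa}(j)})$ are iid centered Gaussian vectors. Regressing $B_j$ on $X_{{\rm pa}(j)}$ shows that $\|Q_jB_j\|^2\sim\alpha_j\chi^2_{r_j}$ for a constant $\alpha_j\le\sum_{l<j}\theta_l^2$. It follows that
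$$\mathbb E\|A_jB_j\|^2=c_j\alpha_j,\qquad \mathbb E(B_j'A_jB_j)^2=2c_j\alpha_j^2. \tag{7}$$

With $Y_{-j}=Y-\theta_jZ_j$, we have $\Delta-\eta=\Delta_1+2\Delta_2+\Delta_3$, where
$$\Delta_1=\sum_{j\le q}Y_{-j}'A_jY_{-j},\qquad \Delta_2=\sum_{j\le q}\frac{\theta_jY_{-j}'Q_jZ_j}{r_j},\qquad \Delta_3=\sum_{j\le q}\theta_j^2\left(\frac{\|Q_jZ_j\|^2}{r_j}-1\right).$$

*The terms $\Delta_2$ and $\Delta_3$.* The summands of $\Delta_3$ are martingale differences, so $\mathbb E\Delta_3^2=2\sum_j\theta_j^4/r_j\le2/r$. Next,
$$\Delta_2=\sum_{j\le q}\frac{\theta_jB_j'Q_jZ_j}{r_j}+\sum_{k\le q+1}\theta_kZ_k'\sum_{j<k}\frac{\theta_jQ_jZ_j}{r_j}.$$
Each of the three sums here is a martingale. The two terms have second moments $\sum_j\theta_j^2\alpha_j/r_j$ and $\sum_k\theta_k^2\sum_{j<k}\theta_j^2/r_j$, both at most $1/r$. Hence $\|\Delta_2\|_{L^2}\le2/\sqrt r$.

*The term $\Delta_1$.* Set $A_{q+1}=0$ and $c_{q+1}=\alpha_{q+1}=0$. Define
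$$A_{<k}=\sum_{j<k}A_j,\qquad V_k=\mathbb E\|A_{<k}\|_F^2=\sum_{j<k}c_j,\qquad h_k=\sum_{j<k}A_j(B_k-\theta_jZ_j).$$
Grouping the terms of $\Delta_1$ by their largest index gives
$$\Delta_1=\sum_{k\le q+1}\big\{B_k'A_kB_k+2\theta_kZ_k'h_k+\theta_k^2Z_k'A_{<k}Z_k\big\}. \tag{8}$$
The summands are martingale differences because $\mathbb E_kA_k=0$ and ${\rm tr}A_{<k}=0$.

We also have $h_{k+1}-h_k=A_kB_k+\theta_kA_{<k}Z_k$. Both terms have conditional mean zero. They are orthogonal, because the first is even in $Z_k$ and the second is odd. By (7),
$$\mathbb E\|h_k\|^2=\sum_{l<k}(c_l\alpha_l+\theta_l^2V_l)=\sum_{j<k}c_j\Big(\alpha_j+\sum_{j<l<k}\theta_l^2\Big).$$
In each summand of (8), the middle term is odd in $Z_k$ and the other two are even. We bound the remaining cross term by the Cauchy–Schwarz inequality, and then collect the coefficient of each $c_j$:
$$
\begin{aligned}
\mathbb E\Delta_1^2&\le\sum_k\Big\{2c_k\alpha_k^2+4\theta_k^2\mathbb E\|h_k\|^2+2\theta_k^4V_k\Big\}+4\sum_k\theta_k^2\alpha_k\sqrt{c_kV_k}\\
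&\le2\sum_jc_j\Big(\alpha_j+\sum_{k>j}\theta_k^2\Big)^2+4\sqrt{V_+/r}\\
&\le\big(\sqrt{2V_+}+\sqrt{2/r}\big)^2 .
\end{aligned}
$$

*Conclusion.* All three terms have mean zero. Thus $\mathbb E\Delta=\eta$, $\mathbb E\hat\sigma^2=\sigma^2$ and
$$\|\Delta-\eta\|_{L^2}\le\sqrt{2V_+}+7/\sqrt r.$$
Also $\|s^2(\emptyset)-1\|_{L^2}=\sqrt{2/N}$ and $\|\delta^2/N-\eta\|_{L^2}=\eta\sqrt{2/N}$. Since $r\le N$, Lemma 1 gives the bounds for $\hat\gamma-\eta$ and $\hat\gamma-\gamma_{\rm opt}$.

For the regret, let $\gamma^\dagger=\mu'Y/\|Y\|^2$, still in centered coordinates. The loss of $\hat\mu^{(\gamma)}$ equals $\|Y\|^2(\gamma-\gamma^\dagger)^2$ plus a term that does not depend on $\gamma$. With $s=\|Y\|/\sqrt N$, the regret is therefore at most $\mathbb E\{s^2(\hat\gamma-\gamma^\dagger)^2\}$. Since $|\hat\gamma-\eta|\le1$ and $|s-1|\le|s^2-1|$,
$$s|\hat\gamma-\gamma^\dagger|\le|\hat\gamma-\eta|+|s^2-1|+\frac{|(\mu-\eta Y)'Y|}{\sqrt N\,\|Y\|}.$$
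The vector $\mu-\eta Y$ is $N\{0,\eta(1-\eta)I_N\}$ and is independent of $Y$. So the last term has $L^2$ norm at most $1/(2\sqrt N)$. The bound follows from $7+2\sqrt2+1/2<11$. $\square$

### A.3 Proof of Proposition 3

We work in $\mathbb R^n$. For each block $C$, let $f_C=X_C\beta_C-\mathbb E(X_C\beta_C)$ and $Y_{-C}=Y-\mathbb EY-f_C$. By independence and Jensen's inequality, the entries of $Y_{-C}$ and of $\mu-\mathbb E\mu$ have fourth moments at most $\kappa$.

Let $Q=I-P_1$, let $Q_C$ be the residual projection for $(1_n,X_C)$, and put $A_C=Q/N-Q_C/{\rm rank}(Q_C)$. Then $\Delta=\sum_CY'A_CY$, and
$$A_C1_n=0,\qquad {\rm tr}A_C=0,\qquad A_Cf_C=Qf_C/N,$$
$$\sum_C\|A_C\|_F^2\le\sum_C\Big(\frac1{N-|C|}-\frac1N\Big)=V_+.$$
The rows are exchangeable, so $\mathbb EA_C$ is a linear combination of $I$ and $1_n1_n'$. It has trace zero and annihilates $1_n$, so $\mathbb EA_C=0$. With $D_C=Y_{-C}'A_CY_{-C}$,
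$$\Delta=\sum_CD_C+\frac1N\Big(2Y'Q\mu-\sum_Cf_C'Qf_C\Big). \tag{9}$$

Conditioning on block $C$ and using the variance formula for a quadratic form gives $\mathbb ED_C^2\le3\kappa\,\mathbb E\|A_C\|_F^2$. Now treat the blocks and the error vector as independent units, and take the orthogonal Hoeffding decomposition with respect to these units (Efron and Stein, 1981).

Every nonzero component of $D_C$ involves $C$, because $\mathbb EA_C=0$. It involves at most two other units, because $D_C$ is quadratic in $Y_{-C}$. A given set of units therefore occurs in at most three of the $D_C$. Hence $\sum_CD_C$ has mean zero and
$$\mathbb E\Big(\sum_CD_C\Big)^2\le3\sum_C\mathbb ED_C^2\le9\kappa V_+ .$$

The second term in (9) is a $U$-statistic of order two. If a dot denotes the difference between two subjects, its kernel is $\dot Y\dot\mu-\frac12\sum_C\dot f_C^{\,2}$, which has mean $\eta$. Expanding the fourth power shows that $\mathbb E(\sum_C\dot f_C^{\,2})^2\le\mathbb E\dot\mu^4\le16\kappa$, and also $\mathbb E\dot Y^4\le16\kappa$. The kernel thus has second moment $O(\kappa)$, and the $U$-statistic has variance $O(\kappa/n)$.

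Likewise, $s^2(\emptyset)$ and $\delta^2/N$ have means $1$ and $\eta$ and variances $O(\kappa/n)$. This proves unbiasedness. The risk bound follows from Lemma 1, because $V_+\le9V/2$ and $V\ge q/n^2\ge1/(2n)$. $\square$

### A.4 Proof of Proposition 4

We work in $\mathbb R^n$ and put a prior on $\mathcal P_H$. In (5), take $\nu_j=0$, $\omega_j=1$ and independent $b_j\sim N(0,\tau_j^2I)$. For $\theta\in\mathbb R^q$ with $\|\theta\|<1$, set
$$\mu=\sum_{j\le q}\theta_jZ_j=\sum_{j\le q}\theta_j(X_j-X_{{\rm pa}(j)}b_j),\qquad \sigma^2=1-\|\theta\|^2 .$$
Each $(b,\theta)$ defines a member of $\mathcal P_H$ with $v=1$ and $\eta=\|\theta\|^2$. Let $\mathbb P_\theta$ be the law of $(X,Y)$ with $b$ integrated out. The law of $X$ does not depend on $\theta$. Under $\mathbb P_0$, $Y$ is $N(0,I)$ and independent of $X$. Define
$$\Gamma_j=\big(I+\tau_j^2X_{{\rm pa}(j)}X_{{\rm pa}(j)}'\big)^{-1},\qquad w_j=\Gamma_jX_j.$$
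The eigenvalues of $\Gamma_j$ lie in $(0,1]$.

**Lemma 2.** *Given $X_1,\dots,X_{j-1}$, the vector $w_j$ is $N(0,\Gamma_j)$. Under $\mathbb P_\theta$,*
$$Y\mid X\sim N\Big(\sum_j\theta_jw_j,\ I-\sum_j\theta_j^2\Gamma_j\Big). \tag{10}$$
*The $\tau_j$ can be chosen so that, for all $j$,*
$$\mathbb E\,{\rm tr}\,\Gamma_j\le m_j+1,\qquad \mathbb E\|w_jw_j'-\Gamma_j\|_F^2\le(m_j+1)^2. \tag{11}$$

*Proof.* Given the earlier columns, $(Z_j,X_j)$ is centered Gaussian with ${\rm var}(X_j)=\Gamma_j^{-1}$ and ${\rm cov}(Z_j,X_j)=I$. This gives the law of $w_j$. It also shows that $Z_j$ is $N(w_j,I-\Gamma_j)$ given $X_1,\dots,X_j$.

The joint density of $(b,X)$ is a product whose $j$th factor involves only $b_j$, $X_j$ and $X_{{\rm pa}(j)}$. So, given all of $X$, the $Z_j$ are independent and have these same conditional laws. This proves (10).

Finally, $\mathbb E\|w_jw_j'-\Gamma_j\|_F^2=\mathbb E\{({\rm tr}\,\Gamma_j)^2+{\rm tr}\,\Gamma_j^2\}$. Fix $\tau_1,\dots,\tau_{j-1}$ and let $\tau_j\to\infty$. Then $\Gamma_j$ converges almost surely to a projection of rank $\max(n-d_j,0)\le m_j$. By bounded convergence, (11) holds for large finite $\tau_j$. We choose the $\tau_j$ in turn. $\square$

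Fix these $\tau_j$. If $\Sigma_0$ and $\Sigma_1$ have all eigenvalues at least $1/2$, then
$${\rm KL}\{N(x_1,\Sigma_1)\,\|\,N(x_0,\Sigma_0)\}\le\|x_1-x_0\|^2+\|\Sigma_1-\Sigma_0\|_F^2. \tag{12}$$
To see this, note that the covariance part of the divergence is half the Bregman divergence of $-\log\det$. The second derivative of $-\log\det$ in a direction $A$ is at most $4\|A\|_F^2$ on this convex set.

The next lemma reduces both problems to the estimation of a scalar.

**Lemma 3.** *Let $(t,\theta)$ be random and independent of $(b,Z_1,\dots,Z_{q+1})$, with $0\le t\le t_0\le1$ and $\eta=\|\theta\|^2\le\eta_0\le1/4$. Put*
$$\rho=\inf_{\tilde t}\|\tilde t(X,Y)-t\|_{L^2},\qquad \phi=\|\eta-t\|_{L^2}.$$
*Suppose that, for every $t$, the mixture of $\mathbb P_{\sqrt2\theta}$ over the conditional law of $\theta$ given $t$ has ${\rm KL}$ divergence at most $J$ from $\mathbb P_0$. Then, for $n\ge2$ and $0<\lambda<1$,*
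$$R_{\rm tune}^{1/2}\ge\rho-\phi-2\eta_0/\sqrt n, \tag{13}$$
$$R_{\rm fit}\ge(1-\lambda)\rho^2-t_0^2\sqrt{2/n}-\frac4\lambda\Big(\frac Jn+\phi^2\Big)-\frac1n. \tag{14}$$
*The bound (13) also holds when the target is $\eta$.*

*Proof.* Suprema over $\mathcal P_H$ are at least the corresponding prior averages. Lemma 1 gives $\|\gamma_{\rm opt}-\eta\|_{L^2}\le\eta_0\sqrt{2/N}$. So (13), for either target, follows from the triangle inequality.

For (14), we may assume that $\tilde\mu$ has finite average risk. Given the parameters, (2) with $\gamma=\eta$ bounds the risk of $\hat\mu^{(\gamma_{\rm opt})}$ by $n\eta(1-\eta)+1$. The risk of $tY$ is $n\eta(1-\eta)+n(t-\eta)^2$. Put
$$h=\tilde\mu-tY,\qquad g=\mathbb E(\mu-tY\mid t,X,Y).$$
The prior average of $n\,{\rm Reg}(\tilde\mu)+1$ is then at least
$$\mathbb E\|\tilde\mu-\mu\|^2-\mathbb E\|tY-\mu\|^2=\mathbb E\|h\|^2-2\mathbb E(h'g)\ge(1-\lambda)\mathbb E\|h\|^2-\lambda^{-1}\mathbb E\|g\|^2. \tag{15}$$

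Let $\tilde t$ be $\tilde\mu'Y/\|Y\|^2$ truncated to $[0,t_0]$. Projecting $h$ onto $Y$ gives $\|h\|^2\ge\|Y\|^2(\tilde t-t)^2$. Since $\|Y\|^2\sim\chi_n^2$,
$$\mathbb E\|h\|^2\ge n\rho^2-t_0^2\sqrt{2n}. \tag{16}$$

To bound $g$, we generate the error from two independent $N(0,I)$ vectors $W_1$ and $W_2$:
$$Y^*=\sqrt2\,\mu+\sqrt{1-2\eta}\,W_1,\qquad Y=\frac{Y^*+W_2}{\sqrt2},\qquad \xi=\frac{Y^*-W_2}{\sqrt2}.$$
This gives $Y$ the required law. Gaussian regression of $W_2$ on $Y-\mu$ shows that
$$\mathbb E(\xi\mid t,\theta,X,\mu,Y)=Y-\frac{Y-\mu}{1-\eta}=\frac{\mu-\eta Y}{1-\eta}.$$
Since $Y-\xi=\sqrt2W_2$, it follows that
$$g=(1-t)\,\mathbb E(\xi\mid t,X,Y)+\sqrt2\,\mathbb E\{(\eta-t)W_2\mid t,X,Y\}. \tag{17}$$

Given $t$, the law of $(X,Y^*)$ is the mixture in the statement, and $W_2$ is independent of this pair. The map $(Y^*,W_2)\mapsto(Y,\xi)$ is orthogonal. So the conditional law of $(X,Y,\xi)$ has divergence at most $J$ from $\mathbb P_0\otimes N(0,I)$.

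By the chain rule, the law of $\xi$ given $(t,X,Y)$ has expected divergence at most $J$ from $N(0,I)$. A distribution with mean $x$ has divergence at least $\|x\|^2/2$ from $N(0,I)$. Hence $\mathbb E\|\mathbb E(\xi\mid t,X,Y)\|^2\le2J$, and (17) gives
$$\mathbb E\|g\|^2\le4J+4n\phi^2.$$
Substituting this and (16) in (15) proves (14). $\square$

We apply Lemma 3 to two priors. The first places the signal on one predictor.

**Lemma 4.** *Let $a=1/48$. There is a prior as in Lemma 3 with $t_0=\eta_0=a^2$, $\phi=0$, $J\le m$ and $\rho\ge a^2\min(1/3,4/\sqrt m)$.*

*Proof.* Choose $j$ with $m_j=m$, and let $e_j$ be the $j$th unit vector. For $x,y\in[0,1/2]$, (10)–(12) give
$${\rm KL}(\mathbb P_{xe_j}\|\mathbb P_{ye_j})\le\{(x-y)^2+(x^2-y^2)^2\}(m+1)\le4m(x-y)^2.$$
Let $a_0=\max\{a-1/(4\sqrt m),0\}$. Take $\theta=ae_j$ or $\theta=a_0e_j$ with equal probabilities, and set $t=\eta$. We may take $J=8ma^2\le m$.

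The two laws have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any $\tilde t$, the average of the two squared losses is at least $(a^2-a_0^2)^2/4$. Integrating against the minimum of the two densities gives $\rho^2\ge(a^2-a_0^2)^2/8$. The claim follows from
$$a^2-a_0^2\ge a(a-a_0)=a^2\min(1,12/\sqrt m).\qquad\square$$

The second prior spreads the signal over all predictors, with more weight on those that have many parents. Let $V_-=\sum_j(m_j+1)^{-2}$, so that $V/4\le V_-\le V$.

**Lemma 5.** *For every $0<t_0\le1/8$, there is a prior as in Lemma 3 with*
$$\eta_0=2t_0,\qquad \phi^2\le\frac{4t_0^2}{m^2V_-},\qquad J\le\frac5{mV_-}+\frac{8t_0^2}{V_-},$$
$$\rho^2\ge\left\{\frac1{2(1-t_0)^2V_-}+\frac{4\pi^2}{t_0^2}\right\}^{-1}-t_0^2\sqrt{\frac5{2mV_-}}. \tag{18}$$

*Proof.* Put $\psi_j=(m_j+1)^{-2}/V_-$. Then
$$\sum_j\psi_j=1,\quad \sum_j\psi_j^2(m_j+1)^2=\frac1{V_-},\quad \sum_j\psi_j^2(m_j+1)\le\frac1{mV_-},\quad \sum_j\psi_j^2\le\frac1{m^2V_-}. \tag{19}$$
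Let $\zeta\sim N(0,I_q)$ and $\mathcal E=\{\sum_j\psi_j\zeta_j^2\le2\}$. The Markov and Chebyshev inequalities give
$$\Pr(\mathcal E^c)\le\min\{1/2,\ 2/(m^2V_-)\}.$$
In particular, conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable.

For $0\le s\le1/4$, let $\mathbb M_s$ be the mixture of $\mathbb P_\theta$ in which $\theta_j=\sqrt{s\psi_j}\,\zeta_j$ and $\zeta$ is conditioned on $\mathcal E$. Our prior draws $t$ from the density $(2/t_0)\sin^2(\pi t/t_0)$ on $[0,t_0]$, and then draws $\theta$ in this way with $s=t$. Thus $\eta\le2t_0$ and $\phi^2\le4t_0^2\sum_j\psi_j^2$, as claimed.

*A Gaussian approximation.* Define
$$K=\sum_j\psi_j(w_jw_j'-\Gamma_j).$$
Its eigenvalues are at least $-1$. By Lemma 2 its summands are martingale differences, so $\mathbb E\|K\|_F^2\le1/V_-$. Let $\mathbb Q_s$ be the law with the same distribution of $X$ and with $Y\mid X\sim N(0,I+sK)$.

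We can generate $\mathbb Q_s$ by drawing an unconditioned $\zeta$ independently of $X$, and then drawing
$$Y\mid X,\zeta\sim N\Big(\sum_j\sqrt{s\psi_j}\,\zeta_jw_j,\ I-s\sum_j\psi_j\Gamma_j\Big).$$
This has the same mean as (10). On $\mathcal E$, both covariance matrices have eigenvalues at least $1/2$. Apply the chain rule to the two joint laws of $(\zeta,X,Y)$, and then discard $\zeta$. By (11), (12) and (19),
$$
\begin{aligned}
{\rm KL}(\mathbb M_s\|\mathbb Q_s)&\le-\log\Pr(\mathcal E)+s^2\,\mathbb E\Big\{\Big\|\sum_j\psi_j(\zeta_j^2-1)\Gamma_j\Big\|_F^2\ \Big|\ \mathcal E\Big\}\\
&\le\frac4{m^2V_-}+\frac{4s^2}{mV_-}\le\frac5{mV_-}.
\end{aligned}\tag{20}
$$

*The bound on $\rho$.* We use the van Trees inequality (Gill and Levit, 1995). Suppose that a smooth one-parameter family has Fisher information at most $\mathcal I$. Suppose also that the prior has a smooth density that vanishes at the endpoints and has Fisher information $\mathcal I_0$. Then every estimator has Bayes mean squared error at least $(\mathcal I+\mathcal I_0)^{-1}$.

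Our prior has $\mathcal I_0=4\pi^2/t_0^2$. The information in $\mathbb Q_t$ is
$$\tfrac12\,\mathbb E\,{\rm tr}\big[\{(I+tK)^{-1}K\}^2\big]\le\frac1{2(1-t_0)^2V_-}.$$
This gives the first term of (18) for the family $\mathbb Q_t$. We may restrict estimators to $[0,t_0]$, so the loss is at most $t_0^2$. By (20) and Pinsker's inequality, replacing $\mathbb Q_t$ by $\mathbb M_t$ changes the risk by at most the second term of (18).

*The bound on $J$.* Let $M=I-(I+sK)^{-1}$, so that $\|M\|_F\le2s\|K\|_F$ and
$$\log\frac{d\mathbb Q_s}{d\mathbb P_0}=\tfrac12Y'MY-\tfrac12\log\det(I+sK).$$
The event $\mathcal E$ is unchanged by sign changes of the $\zeta_j$. Under $\mathbb M_s$, (10) therefore gives $\mathbb E(YY'\mid X)=I+s\bar K$, where
$$\bar K=\sum_j\psi_j\,\mathbb E(\zeta_j^2\mid\mathcal E)\,(w_jw_j'-\Gamma_j),\qquad \mathbb E\|\bar K\|_F^2\le4/V_- .$$
Since $1-1/x\le\log x$, we have ${\rm tr}M\le\log\det(I+sK)$. Hence
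$${\rm KL}(\mathbb M_s\|\mathbb P_0)\le{\rm KL}(\mathbb M_s\|\mathbb Q_s)+\frac s2\,\mathbb E\,{\rm tr}(M\bar K)\le\frac5{mV_-}+\frac{2s^2}{V_-}.$$
The mixture in Lemma 3 is $\mathbb M_{2t}$, so taking $s=2t\le2t_0$ finishes the proof. $\square$

We can now prove the three parts of the proposition.

*Proof of (a).* For $m\ge3$, the upper bound follows from Proposition 2, from $V_+\le9V/2$, and from the fact that the loss is at most one. For $m\le2$, a constant estimator suffices.

For the lower bound, Lemma 4, (13) and $m\le n$ give $R_{\rm tune}\ge a^4/(36m)$ when $n\ge144$. This proves the claim whenever $mV$ is below a fixed constant.

Otherwise, apply Lemma 5 with $t_0=\min(\sqrt{V_-},1/8)$. Then
$$\rho^2\ge t_0^2\left(\frac1{41}-\sqrt{\frac5{2mV_-}}\right),\qquad \phi\le\frac{2t_0}{\sqrt{mV_-}},\qquad J\le8+\frac5{mV_-}. \tag{21}$$
If $mV$ and $n$ exceed suitable universal constants, (13) gives $R_{\rm tune}\ge t_0^2/64$. This is the required bound, since $t_0^2\ge\min(V/4,1/64)$ and $V+1/m\le2V$ in this case.

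*Proof of (b).* If $V\to0$, then $m\to\infty$, and Proposition 2 gives $\limsup R_{\rm fit}\le0$. At $\beta=0$ the risk of $\hat\mu^{(\gamma_{\rm opt})}$ is $v$, so $R_{\rm fit}\ge-1/n$. Hence $R_{\rm fit}\to0$.

If $V\not\to0$, pass to a subsequence on which $V$ is bounded away from zero and $m$ is either bounded or divergent. Use Lemma 4 in the first case and (21) in the second. In both cases $\rho$ is bounded away from zero, $J$ is bounded and $\phi\to0$. Then (14) with $\lambda=1/2$ gives $\liminf R_{\rm fit}>0$ along the subsequence.

*Proof of (c).* Since $m\to\infty$, both $V_+/V$ and $V_-/V$ tend to one. Also $1/n\le1/m=o(V)$. Proposition 2 gives the upper bounds.

For the lower bounds, fix $L>0$ and apply Lemma 5 with $t_0=L\sqrt{V_-}$, which tends to zero. Then $J=O(1)$, $\phi^2=o(V)$ and
$$\liminf\frac{\rho^2}{V}\ge\Big(\frac12+\frac{4\pi^2}{L^2}\Big)^{-1}.$$
For fixed $L$ and $\lambda$, the subtracted terms are $o(\sqrt V)$ in (13) and $o(V)$ in (14). Letting $n\to\infty$, then $\lambda\to0$ and $L\to\infty$, gives $\liminf R_{\rm tune}/V\ge2$ and $\liminf R_{\rm fit}/V\ge2$.

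Proposition 2 and (13) both cover the target $\eta$, so the last assertion follows as well. $\square$

### A.5 Proof of Proposition 5

Let $H=H_G$. The design in (5) is obtained from $(1_n,Z_1,\dots,Z_q)$ by treating the columns in order: rescale the column, then add multiples of its parents and of $1_n$. Each step has the form (3) with $T\in G$. After the corresponding change in $\beta$, these steps leave $Y$, $\mu$, $\sigma^2$, $v$, $\eta$ and $\gamma_{\rm opt}$ unchanged.

The worst-case risk or regret of a $G$-invariant statistic over $\mathcal P_H$ therefore equals its worst case over standard Gaussian predictors. So the lower bounds of Proposition 4 apply to it. The upper bounds of Proposition 4 are attained by a constant, by $\hat\gamma$ or by $\hat\mu^{(\hat\gamma)}$, and these are $G$-invariant by Proposition 1. $\square$
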